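# A SHORT PROOF OF A SUBDIFFERENTIAL CONDITION FOR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable inequality $f(x)\le 0$, where $f$ is lower semicontinuous on a Banach space. Wu and Ye proved that a positive lower bound on the norms of subgradients outside the solution set yields an error bound, for every abstract subdifferential that obeys a fuzzy sum rule and three elementary axioms. We give a short, self-contained proof of their theorem, with the same constant, in its global form and both local forms. No variational principle is quoted. The proof uses a sequence of approximate minimizers whose defining inequality is summed once and passed to the limit once.

**AMS subject classifications.** 49J52, 90C26, 90C31

**Key words.** error bounds, abstract subdifferentials, fuzzy sum rule, inexact proximal steps

## 1. Introduction.

Let $X$ be a real Banach space and let $f:X\to(-\infty,+\infty]$ be lower semicontinuous (l.s.c.). Suppose that
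$$S:=\{x\in X: f(x)\le 0\}$$
is nonempty, and put $d_S(x):=\inf\{\|x-s\|:s\in S\}$ and $f(x)_+:=\max\{f(x),0\}$. An *error bound* with constant $\mu>0$ is an estimate
$$d_S(x)\le \mu f(x)_+ .$$
It is *global* if it holds on all of $X$, and *local* if it holds near a given point of $S$ or wherever $f$ is small enough.

The study of such estimates goes back to Hoffman [12]. For Lipschitz systems, Ioffe [13] obtained them from a lower bound on the norms of Clarke subgradients outside $S$, by combining Ekeland's variational principle [9] with a sum rule. Clarke et al. [5] treated proximal subgradients on Hilbert spaces through a decrease principle. The main theorem of Wu and Ye [18, Theorem 3.1] unifies these results: it allows any l.s.c. function on a Banach space and any subdifferential satisfying the axioms in section 2.

The shortest proofs known to us pass through the slope of $f$. Ekeland's principle, applied to $f_+$, shows that the failure of an error bound produces a point of small slope. This is Ioffe's basic lemma [14]; see also Azé and Corvellec [3] and Drusvyatskiy, Ioffe, and Lewis [8, Lemma 2.5]. The sum rule then gives a small subgradient nearby [4, Proposition 4.1]. Cuong and Kruger [6, Proposition 3.1] give a particularly concise account. These arguments are brief because the existence of the point, which is the substance of the theorem, is supplied by the variational principle and proved separately.

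Our proof includes that step and is still only three paragraphs long. On the largest open ball that is centered at a given point and misses $S$, we nearly minimize $f$ plus a multiple of the distance to the current point, and then repeat. The competitors are the same at every step, so the inequality defining a step can be passed directly to the limit. This removes the order relation and the nested sets used in the standard proofs of Ekeland's principle. It also removes the truncation $f_+$ and one of the four axioms.

The ingredients have precedents. Inexact proximal steps with summable errors go back to Rockafellar [16]. Steps penalized by an unsquared distance, together with the resulting telescoping estimate, are standard for rate-independent systems [15]. Attouch and Soubeyran [1, 2] study dynamics with such costs to move and relate them to Ekeland's principle. Domínguez Corella [7] derives Ekeland-type principles from gradient flows when these flows exist. Our final use of the sum rule is that of [13, 18]. We claim only the simplified proof, and not the statement or the iteration as such.

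Section 2 recalls the axioms. Section 3 proves the theorem, compares the proof with the earlier ones, and derives the version for systems.

We write $B$ and $B^*$ for the open unit balls of $X$ and its dual $X^*$, $\|\cdot\|_*$ for the dual norm, and $\psi_C$ for the indicator function of a set $C$.

## 2. Abstract subdifferentials.

The following notion is due to Wu and Ye [18, Definition 2.1].

**Definition 2.1.** *A $\partial_\omega$-subdifferential assigns a set $\partial_\omega f(x)\subseteq X^*$ to each l.s.c. function $f:X\to(-\infty,+\infty]$ and each point $x$ where $f$ is finite, subject to the following rules.*

- $(\omega_1)$ *Functions that agree near $x$ have the same subdifferential at $x$.*
- $(\omega_2)$ *If $x$ is a local minimizer of $f$, then $0\in\partial_\omega f(x)$.*
- $(\omega_3)$ *If $f$ is convex and Lipschitz with constant $L$ near $x$, then $\|\xi\|_*\le L$ for all $\xi\in\partial_\omega f(x)$.*
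- $(\omega_4)$ *(Fuzzy sum rule.) Let $g$ be Lipschitz near $x$, let $\zeta\in\partial_\omega(f+g)(x)$, and let $\delta>0$. Then there are $z,z'\in x+\delta B$ with $|f(z)-f(x)|<\delta$, $|g(z')-g(x)|<\delta$, and*
$$\zeta\in\partial_\omega f(z)+\partial_\omega g(z')+\delta B^*.$$

*Example 2.1.* The rules hold for the Clarke subdifferential on a Banach space, the Fréchet subdifferential on an Asplund space, and the proximal subdifferential on a Hilbert space [18, Examples 2.1–2.3].

*Remark 2.1.* Only $(\omega_2)$–$(\omega_4)$ will be used, each of them once.

## 3. Error bounds for an l.s.c. system.

The idea is visible when $X=R^n$ and $f\ge0$. For $k>0$ and $f(u)<+\infty$, the function $f+k\|\cdot-u\|$ has a minimizer $x$. Comparing $x$ with $u$ gives $k\|x-u\|\le f(u)$. Comparing $x$ with an arbitrary point and using the triangle inequality shows that $x$ minimizes $f+k\|\cdot-x\|$. This is the familiar finite-dimensional argument (cf. Hiriart-Urruty [11]). In a Banach space the minimizer may not exist, so we make the same two comparisons along a sequence of approximate minimizers.

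Two parameters allow us to treat the global and local cases together.

**Theorem 3.1.** *Let $X$ be a Banach space, let $f:X\to(-\infty,+\infty]$ be l.s.c., and let $\partial_\omega$ satisfy $(\omega_2)$–$(\omega_4)$. Let $x_0\in S$, $\mu>0$, and $\epsilon,\rho\in(0,+\infty]$. Assume that*
$$\|\xi\|_*\ge\mu^{-1}\quad\text{whenever }\ \xi\in\partial_\omega f(z),\ \ \|z-x_0\|<\rho,\ \ 0<f(z)<\epsilon. \tag{3.1}$$
*Then*
$$d_S(u)\le\mu f(u)_+\quad\text{whenever }\ \|u-x_0\|<\rho/2,\ \ f(u)<\epsilon .$$

*Proof.* Suppose that such a point $u$ has $r:=d_S(u)>\mu f(u)_+$. The open ball $V:=u+rB$ misses $S$, so $f>0$ on $V$. Also $V\subseteq x_0+\rho B$, because $r\le\|u-x_0\|<\rho/2$. Since $f(u)<\epsilon$ and $f(u)<\mu^{-1}r$, we can take $\delta>0$ so small that $k:=\mu^{-1}-\delta$ is positive and
$$f(u)+2\delta<\epsilon,\qquad f(u)+\delta<k(r-\delta). \tag{3.2}$$

Put $u_0:=u$. As $f$ is bounded below on $V$ and finite at $u$, we can successively choose $u_n\in V$, with $f(u_n)$ finite, such that
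$$f(u_n)+k\|u_n-u_{n-1}\|\le f(y)+k\|y-u_{n-1}\|+2^{-n}\delta\quad\forall y\in V. \tag{3.3}$$
Taking $y=u_{n-1}$ and summing gives
$$f(u_n)+k\sum_{j=1}^n\|u_j-u_{j-1}\|\le f(u)+\delta .$$
Since $f(u_n)>0$, the series converges, and so $u_n$ tends to some $x\in X$. We have $\|x-u\|<r-\delta$ by (3.2), and $f(x)\le\liminf_n f(u_n)\le f(u)+\delta$ by lower semicontinuity. Letting $n\to\infty$ in (3.3), with $y$ fixed, gives
$$f(x)\le f(y)+k\|y-x\|\quad\forall y\in V. \tag{3.4}$$

Thus $x\in V$ is a local minimizer of $f+g$, where $g:=k\|\cdot-x\|$. By $(\omega_2)$ and $(\omega_4)$, there are $z,z'\in x+\delta B$, $\xi\in\partial_\omega f(z)$, and $\eta\in\partial_\omega g(z')$ with $f(z)<f(x)+\delta$ and $\|\xi+\eta\|_*<\delta$. By $(\omega_3)$ we have $\|\eta\|_*\le k$, so $\|\xi\|_*<k+\delta=\mu^{-1}$. But $z\in V\subseteq x_0+\rho B$ and $0<f(z)<f(u)+2\delta<\epsilon$, which contradicts (3.1). $\square$

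*Remark 3.1.* Theorem 3.1 contains every case of [18, Theorem 3.1].

(i) With $\rho=+\infty$, the subgradient bound on $\{0<f<\epsilon\}$ gives the error bound on $\{f<\epsilon\}$, hence on the set $\{f<\epsilon/2\}$ considered there.

(ii) With $\epsilon=+\infty$, the subgradient bound at the points of $x_0+\rho B$ where $0<f<+\infty$ gives the error bound on $x_0+(\rho/2)B$. The estimate is trivial where $f=+\infty$.

(iii) With $\epsilon=\rho=+\infty$, the error bound is global.

The larger range in (i) is already known. For statements with two parameters, see [19] and [6, Theorem 3.2].

*Remark 3.2.* Written out in full, the proofs through the slope have four parts:

- (a) prove Ekeland's principle;
- (b) apply it to $f_+$ and locate the resulting point;
- (c) show that this point also serves for $f$;
- (d) apply the sum rule.

In the usual sequential proof of (a) (see [10]), $u_n$ nearly minimizes $f_+$ over the set
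$$T_n=\{y: f_+(y)+k\|y-u_{n-1}\|\le f_+(u_{n-1})\}.$$
These sets change with $n$. Besides proving convergence, one must therefore show that they are nested, that the limit belongs to all of them, and that any point improving on the limit also belongs to all of them. Only then can the near minimality of $u_n$ be used.

In (3.3) the distance is part of the objective, and each $y\in V$ competes at every step. None of these three verifications is needed. Part (c) disappears because $f$ is already positive on $V$, and part (d) is unchanged.

Inequality (3.4) is a weak form of Ekeland's conclusion: the minimum need not be strict, and $f(x)$ may exceed $f(u)$ by $\delta$. Neither loss matters here, since the sum rule needs no strictness and introduces an error $\delta$ of its own. If Ekeland's principle is taken for granted, the earlier deductions are comparable in length to ours. The saving is that the proof above needs no such separate theorem.

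Completeness was used only to sum one absolutely convergent series. The next example shows that it cannot be dispensed with, so the axioms alone cannot yield the theorem. It adapts the standard device for showing that Ekeland's principle characterizes completeness [17].

*Example 3.1.* Let $X$ be an incomplete normed space, and let $p$ belong to its completion but not to $X$. The Clarke subdifferential $\partial$ still satisfies $(\omega_2)$–$(\omega_4)$ on $X$ (see [6, section 2]). Define $f(0):=0$ and $f(y):=\|y-p\|$ for $y\ne0$. Then $f$ is l.s.c. and $S=\{0\}$.

Near any $z\neq0$, $f$ agrees with the continuous convex function $\|\cdot-p\|$. Hence each $\xi\in\partial f(z)$ satisfies
$$\|z-p\|-\|y-p\|\le\|\xi\|_*\|z-y\|\quad\forall y\in X.$$
Letting $y\to p$ gives $\|\xi\|_*\ge1$, so (3.1) holds with $\mu=1$ and $\epsilon=\rho=+\infty$. Yet $f(y)\to0$ and $d_S(y)\to\|p\|>0$ as $y\to p$, so no global error bound exists.

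As in [18, Theorem 3.3], the result for systems follows at once.

**Corollary 3.2.** *Let $X$ be a Banach space, let $C\subseteq X$ be closed, and let $\partial_\omega$ satisfy $(\omega_2)$–$(\omega_4)$. Suppose that $f_1,\dots,f_m$ and $|g_1|,\dots,|g_l|$ are l.s.c. functions from $X$ to $(-\infty,+\infty]$, and let $f$ be their maximum. Let*
$$x_0\in S:=\{x\in C: f_i(x)\le0\ \ \forall i,\ \ g_j(x)=0\ \ \forall j\},$$
*and let $\mu>0$ and $\epsilon,\rho\in(0,+\infty]$. Assume that $\|\xi\|_*\ge\mu^{-1}$ whenever $z\in C$, $\|z-x_0\|<\rho$, $0<f(z)<\epsilon$, and $\xi\in\partial_\omega(f+\psi_C)(z)$. Then*
$$d_S(u)\le\mu f(u)_+\le\mu\Big(\big\|(f_i(u)_+)_{i\le m}\big\|_2+\big\|(g_j(u))_{j\le l}\big\|_2\Big)$$
*for every $u\in C$ with $\|u-x_0\|<\rho/2$ and $f(u)<\epsilon$.*

*Proof.* The function $f+\psi_C$ is l.s.c., equals $f$ on $C$, and is nonpositive exactly on $S$. Applying Theorem 3.1 to it gives the first inequality. The second holds because the Euclidean norm of a vector bounds the absolute value of each coordinate. $\square$
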